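# Monotone Functions Are the Hardest Non-Trivial Class: A Learning Speedup from One Missing Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a learning speedup that assumes nothing about the circuits computing the target. Let $\mathfrak C$ be any class of Boolean functions closed under monotone projections, that is, under substituting constants and unnegated variables for variables. Learners use membership queries and work under the uniform distribution. We show:

**Learning Speedups.** If $\mathfrak C$ misses even one Boolean function, then it is agnostically learnable to excess error $\varepsilon$ in time $n^{\sqrt n\cdot\mathrm{poly}(1/\varepsilon)}$.

**Equivalences between Learning Models.** For such classes, non-trivial learning, average-case compression, distinguishability from random functions, and agnostic learning in time $n^{O(\sqrt n)}$ are equivalent.

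**Learning from Local Gowers Norms.** A bounded function with constant Gowers norm along random shifts of weight $\Theta(\sqrt n)$ has constant correlation with a circuit that can be learned in time $n^{O(\sqrt n)}$. This holds for every fixed order of the norm.

**Limits of the Speedup.** The exponent $\sqrt n$ is optimal, as the monotone functions show. The degree of $\mathrm{poly}(1/\varepsilon)$ is exponential in the arity of the missing function, and this is also necessary.

## 1 Introduction

How hard can a class of functions be to learn, if it is easier than the class of all functions?

Every Boolean function on $n$ variables can be learned by reading its truth table. Oliveira and Santhanam [OS17] call a learner *non-trivial* if it obtains inverse polynomial advantage in time $2^n/n^{\omega(1)}$. Their Speedup Lemma shows that for polynomial-size circuits from a typical class, a non-trivial learner can be converted into an accurate learner running in time $2^{n^{\alpha}}$, for any $\alpha>0$. Thus a wide range of learning complexities never occurs. The proof runs hardness amplification and a Nisan–Wigderson generator inside the class, so the class must be able to compute both.

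Many natural classes cannot do this. Examples are the monotone functions, union-closed families, level sets of submodular functions, and polynomials of bounded degree. These classes have no size parameter, and the first three contain functions of exponential circuit complexity. What they share is a very weak closure property: we stay in the class if we fix variables, rename them, or identify some of them. Does this alone force a gap, and if so, where does the gap end?

It cannot reach $2^{n^{\alpha}}$ for small $\alpha$. Monotone functions are learnable to constant error in time $n^{O(\sqrt n)}$ [BT96], and require $2^{\Omega(\sqrt n)}$ queries [BBL98]. The upper bound comes from the fact that monotone functions have total influence $O(\sqrt n)$, which already fails for parities. We show that the bound nevertheless holds for every class with this closure property, except the class of all functions.

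**Theorem 1 (Speedup Theorem, Informal Version).** *A class closed under monotone projections either contains every Boolean function, or is agnostically learnable to any constant excess error in time $n^{O(\sqrt n)}$.*

Up to a logarithmic factor in the exponent, then, no non-trivial class is harder than the monotone functions. The learner needs to know only the number of variables of a missing function.

Theorem 1 and the Speedup Lemma of [OS17] are incomparable. Every function is a projection of a polynomial-size circuit on more variables, so Theorem 1 says nothing about polynomial-size circuits. In turn, it covers classes to which the generator cannot be applied, and it does not need an algorithm to start from.

### 1.1 Summary of Results

**Equivalences for Learning Models.** As in [OS17], the speedup collapses several algorithmic notions. Here the list also includes agnostic learning and a purely combinatorial condition.

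**Theorem 2 (Equivalences, Informal Version).** *For a class closed under monotone projections, the following are equivalent: missing some function; non-trivial learnability; average-case compression; distinguishability from random functions; and agnostic learnability in time $n^{O(\sqrt n)}$.*

Theorem 1 applies, for instance, to arbitrary Boolean combinations of a constant number of monotone functions, union-closed families, submodular level sets, and bounded-degree polynomials modulo fixed integers. Such functions need not have small circuits, small influence, or any large Fourier coefficient. The theorem extends to all product distributions at the cost of one more logarithm in the exponent.

**Learning from Local Gowers Norms.** Our main tool concerns Gowers norms in which the shifts are sparse random vectors.

**Theorem 3 (Local Regularity, Informal Version).** *Fix $k$ and $\eta>0$. Given query access to a bounded function $r$, one can construct in time $n^{O(\sqrt n)}$ a circuit $s$ such that $r-s$ has order-$k$ Gowers norm at most $\eta$ along shifts of weight $\Theta(\sqrt n)$.*

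The proof uses no inverse theorem from additive combinatorics, and its dependence on $\eta$ is mild. As a by-product, degree-$d$ polynomials over $\mathbb F_2$ are agnostically learnable in time $n^{O_d(\sqrt{n\log(1/\varepsilon)})}$. This is $2^{o(n)}$ even for excess error $\varepsilon=2^{-n^{0.9}}$.

**Limits of the Speedup.** If the missing function has $k$ variables, our running time is $n^{\sqrt n\,\varepsilon^{-c}}$ with $c=2^{O(k)}$.

**Theorem 4 (Optimality, Informal Version).** *In this bound, $\sqrt n$ cannot be replaced by a smaller power of $n$, and $c$ must be $2^{\Omega(k)}$. Both statements hold even for the number of queries.*

### 1.2 Related Work

#### 1.2.1 Speedups in Learning Theory

The Speedup Lemma builds on the connection between natural proofs and learning due to Carmosino, Impagliazzo, Kabanets and Kolokolova [CIKK16]. Pich [Pic20] gave other proofs, and [GNO26] is a recent survey. These arguments all use a Nisan–Wigderson generator computed within the class. Weakening the requirements on the class is among the directions proposed in [OS17].

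#### 1.2.2 Monotone Functions and Agnostic Learning

Bshouty and Tamon [BT96] learn monotone functions in time $n^{O(\sqrt n/\varepsilon)}$. This was extended to functions of bounded alternation in [BCOST15], and polynomial regression [KKMS08] gives agnostic versions. These algorithms need only random examples, but they require low-degree Fourier concentration.

Query algorithms are known for other specific classes, including functions of a few halfspaces [GKM12] and, agnostically, DNFs [DNF27]. Karchmer [Kar23] obtains agnostic learners with non-trivial savings over $2^n$ from multiparty communication protocols. Classes closed under identification of variables have been studied algebraically [Pip02]. We know of no earlier bound of the form $2^{o(n)}$ that covers all proper classes closed under monotone projections, even for the number of queries in the realizable case.

#### 1.2.3 Forbidden Boxes

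Our counting step is the higher-arity Sauer–Shelah argument of Chernikov, Palacín and Takeuchi [CPT19], which rests on Erdős's box theorem [Erd64]. Chernikov and Towsner [CT20] approximate relations that omit a pattern on boxes by relations of lower arity. A missing monotone projection constrains only those boxes whose sides are pairs of comparable points, so it leaves, for example, the entire middle layer of the cube unconstrained. Our lower bound on $c$ uses a construction of Gunderson, Rödl and Sidorenko [GRS99].

#### 1.2.4 Algorithms for Gowers Norms

Quadratic and cubic Goldreich–Levin algorithms [TW14, KLT23] find a polynomial that correlates with a function of large Gowers norm. With sparse shifts, correlation with a bounded-degree polynomial is too much to expect: a random function of $\sqrt n$ variables already has large norm. Candela, González-Sánchez and Szegedy [CGS25] form a matrix from the structured parts of the multiplicative derivatives of a function and analyze its spectrum. We use the same idea. Our matrix is dominated by a noise operator, and this lets us extract a hypothesis from it without computing with vectors of length $2^n$.

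### 1.3 Main Techniques

#### 1.3.1 Overview

**Counting on Grids** [CPT19]. A function with a missing projection exhibits few patterns on any product of chains.

**The Box Inequality** [BNS92]. Repeated use of Cauchy–Schwarz removes factors that each ignore one block of variables.

**Powers of a Signed Noise Operator.** A high power of a random walk with signs has a small kernel whenever the unsigned walk mixes. Comparisons of this kind underlie spectral algorithms for unique games [Kol11, ABS15].

**Boosting with Clipped Updates** [TTV09, Fel10]. Weak hypotheses are added to the current approximation until none correlates with the residual. Testing the sign of the approximation as well gives an agnostic guarantee.

#### 1.3.2 Sketch of Proofs

Like the proof in [OS17], ours passes through a distinguisher. Suppose that $r$ correlates with a function that has a missing projection. On a random product of chains with steps of size about $\sqrt n$, every point is nearly uniform, and the values of $r$ cannot look like independent random signs. Hence some product of these values is biased. Applying the box inequality at a maximal point of this product shows that $r$ has large local Gowers norm.

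We then turn this distinguisher into a learner by induction on the order. There are only $n^{O(\sqrt n)}$ relevant shifts $h$, so we can afford to learn each derivative $r(x)r(x+h)$ separately. The resulting circuits put signs on the edges of the noisy cube. To predict $r(x)$, we multiply these signs along a random path from $x$ to a single point whose value is known.

Each sign is only slightly better than a coin toss. However, the spectral theorem shows that the advantage drops by at most a constant factor per step, and the walk mixes in $O(\sqrt n\log n)$ steps. Boosting completes the argument. The exponent $\sqrt n$ arises twice: it is the largest step that keeps a chain nearly uniform, and it balances the number of shifts against the length of the walk.

## 2 Preliminaries and Notation

### 2.1 Boolean Functions and Monotone Projections

Boolean functions map $\{0,1\}^n$ to $\{-1,1\}$, and we identify $F$ with the set $F^{-1}(1)$. A function is *bounded* if its values lie in $[-1,1]$. We write $\langle r,s\rangle=\mathbb E_x[r(x)s(x)]$ and $\mathrm{dist}(f,F)=\Pr_x[f(x)\ne F(x)]$, for uniform $x$. Addition of strings is modulo 2, $\mathrm{sgn}(0)=1$, and $\log$ has base 2. Targets have $n\ge2$ variables.

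A function $g(w_1,\dots,w_k)$ is a *monotone projection* of $F$ if it is obtained by replacing each variable of $F$ by one of $0,1,w_1,\dots,w_k$. Otherwise $F$ *omits* $g$. For $k\geq 1$, let $\mathsf{Omit}_k$ be the class of functions that omit some $k$-variable function. If $\mathfrak C$ is closed under monotone projections and misses a $k$-variable function, then $\mathfrak C\subseteq\mathsf{Omit}_k$.

### 2.2 Learning and Compression Algorithms

An *agnostic learner* for $\mathfrak C$ with *excess error* $\varepsilon$ has query access to an arbitrary Boolean function $f$. With probability at least $1-1/n$, it outputs a circuit $H$ such that $\mathrm{dist}(f,H)\le\mathrm{dist}(f,F)+\varepsilon$ for every $n$-variable $F\in\mathfrak C$. Hypothesis circuits never contain oracle gates.

The following notions are from [OS17].

- A *non-trivial learner* achieves error $1/2-n^{-O(1)}$ on every $f\in\mathfrak C$, with probability $1-1/n$, in time $2^n/n^{\omega(1)}$.
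- An *average-case compression algorithm* receives the truth table of $f\in\mathfrak C$ and runs in time $2^{O(n)}$. With probability $2/3$ it outputs a circuit of size $o(2^n/n)$ at distance $o(1)$ from $f$.
- A *complexity distinguisher* is an oracle algorithm that, for large $n$, accepts each $f\in\mathfrak C$ with probability at most $1/3$ and a random function with probability at least $2/3$.

### 2.3 Local Gowers Norms

Fix $\delta\in(0,1/2]$, and let $\nu_\delta$ be the distribution on $\{0,1\}^n$ with independent bits of mean $\delta$. Put $\Delta_hr(x)=r(x)r(x+h)$. Define $U_0(r)=\mathbb E[r]$ and

$$U_k(r)=\mathop{\mathbb E}_{h\sim\nu_\delta}U_{k-1}(\Delta_hr)=\mathop{\mathbb E}_{x;\ h_1,\dots,h_k\sim\nu_\delta}\ \prod_{w\in\{0,1\}^k}r\Big(x+\sum_iw_ih_i\Big).$$

For $\delta=1/2$, this is the $2^k$-th power of the usual Gowers norm.

**Lemma 1 (Positivity).** *Let $k\ge1$. For $J_1,\dots,J_k\subseteq[n]$, let $V(J_1,\dots,J_k)$ be the average above with each $h_i$ uniform among the strings supported in $J_i$. Then $V\ge0$. If each $J_i$ contains each coordinate independently with probability $2\delta$, then $U_k(r)=\mathbb E[V]$. Moreover, $U_k(r)\ge U_{k-1}(r)^2$.*

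*Proof.* A uniform string supported in such a random set has distribution $\nu_\delta$, which gives the identity. Fix $h_1,\dots,h_{k-1}$ and let $q=\Delta_{h_1}\cdots\Delta_{h_{k-1}}r$. The average of $q(x)q(x+h_k)$ is the mean square of the average of $q$ over the coordinates in $J_k$. It is therefore at least $(\mathbb E q)^2\geq 0$. Averaging and Jensen's inequality give the remaining claims. ∎

### 2.4 Standard Inequalities

**Box inequality** [BNS92]. Let $z_1,\dots,z_k$ be independent, with independent copies $z_i'$. Let $z^w$ be obtained from $z$ by using $z_i'$ wherever $w_i=1$. If each $b_i$ is bounded and does not depend on $z_i$, then
$$\Big|\mathbb E\Big[r(z)\prod_ib_i(z)\Big]\Big|^{2^k}\le\mathbb E\prod_{w\in\{0,1\}^k}r(z^w).$$

**Sauer–Shelah lemma.** If $\mathcal P\subseteq\{-1,1\}^M$ shatters no set of more than $\sigma M$ coordinates, where $0<\sigma\le1$, then $|\mathcal P|\le(\mathrm e/\sigma)^{\sigma M}\le\exp(2\sqrt\sigma M)$.

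**Maximal inequality.** For nonempty $\mathcal P\subseteq\{-1,1\}^M$ and uniform $Y\in\{-1,1\}^M$, we have $\mathbb E\max_{P\in\mathcal P}\frac1M\sum_cY_cP_c\le\sqrt{2\ln|\mathcal P|/M}$.

**Chernoff bound.** If $X$ is binomial and $R\ge6\,\mathbb E X$, then $\Pr[X\ge R]\le2^{-R}$.

## 3 From a Missing Function to a Local Distinguisher

A *box* in $[m]^k$ is a set $\{a_1^0,a_1^1\}\times\dots\times\{a_k^0,a_k^1\}$ with $a_i^0<a_i^1$. A pattern $P\colon[m]^k\to\{-1,1\}$ is *$g$-free* if there is no box on which $w\mapsto P(a_1^{w_1},\dots,a_k^{w_k})$ equals $g$.

**Lemma 2 (Few patterns on a grid, cf. [CPT19]).** *Let $g$ have $k$ variables, and let $m\ge k$, $M=m^k$ and $\sigma=(k/m)^{2^{-k}}$. There are at most $\exp(2\sqrt\sigma M)$ $g$-free patterns.*

*Proof.* A set $T$ shattered by the $g$-free patterns contains no box. Apply the box inequality to the indicator of $T$, with every $b_i=1$. The product on the right vanishes unless $z_i=z_i'$ for some $i$, so $(|T|/M)^{2^k}\le k/m$. The Sauer–Shelah lemma gives the bound. ∎

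**Lemma 3 (Correlation implies large local norm).** *Let $k\ge1$ and $\gamma\in(0,1)$. Set*
$$m=\big\lceil k(8/\gamma)^{2^{k+2}}\big\rceil,\qquad M=m^k,\qquad\beta=\tfrac12\big(\gamma2^{-M-2}\big)^{2^{k+1}},$$
*and let $0<\delta\le\gamma/(8km\sqrt n)$. If $F\in\mathsf{Omit}_k$, $r$ is bounded, and $\langle r,F\rangle\ge\gamma$, then $U_k(r)\ge\beta$.*

*Proof.* Let $F$ omit the $k$-variable function $g$, and let $\mathcal P$ be the set of $g$-free patterns on $[m]^k$.

**A random grid.** Label the $n$ coordinates independently. The label is $1$ with probability $1/2$. It is $(i,l)$ with probability $\delta$, for each $i\in[k]$ and $l\in[m+1]$. Otherwise it is $0$. For $c\in[m]^k$, define $x^c\in\{0,1\}^n$ by
$$x^c_j=1\iff j\text{ has label }1\text{, or has label }(i,l)\text{ with }l\le c_i.$$
As $c$ ranges over a box, each coordinate of $x^c$ is constant or equals some $w_i$. Hence the pattern $c\mapsto F(x^c)$ belongs to $\mathcal P$.

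Write $|c|=\sum_ic_i\le km$. The bits of $x^c$ are independent with mean $1/2+\delta|c|$. The density of $x^c$ with respect to the uniform distribution therefore has variance
$$(1+4\delta^2|c|^2)^n-1\le\exp(\gamma^2/16)-1\le\gamma^2/8.$$
By Cauchy–Schwarz,
$$\mathbb E[r(x^c)F(x^c)]\ge\gamma-\gamma/\sqrt8\ge5\gamma/8.\tag{1}$$

**A biased product.** Given the labels, draw independent signs $Y_c$ with mean $r(x^c)$. Let
$$\Psi(Y)=\max_{P\in\mathcal P}\frac1M\sum_cY_cP_c\in[-1,1].$$
By (1), $\mathbb E\,\Psi(Y)\ge\gamma/2$. For uniform signs, Lemma 2 and the maximal inequality bound the expectation of $\Psi$ by $2\sigma^{1/4}\le\gamma/4$. Thus the nonconstant terms of the Fourier expansion of $\Psi$ contribute at least $\gamma/4$ to $\mathbb E\,\Psi(Y)$. There are fewer than $2^M$ of them, and their coefficients have absolute value at most 1. So some nonempty $S\subseteq[m]^k$ satisfies
$$\Big|\mathbb E\prod_{c'\in S}r(x^{c'})\Big|\ge\gamma2^{-M-2}.\tag{2}$$

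**Isolating a maximal point.** Fix $c\in S$ that is maximal in the coordinatewise order. Let $J_i$ be the set of coordinates labelled $(i,c_i)$ or $(i,m+1)$. Condition on the disjoint sets $J=(J_1,\dots,J_k)$ and on all labels outside them. This fixes the part $u$ of $x^c$ outside $\bigcup_iJ_i$. The restrictions $z_i$ of $x^c$ to $J_i$ are independent and uniform, and they determine the remaining labels.

By maximality, every other $c'\in S$ has $c_i'<c_i$ for some $i$. Then $x^{c'}$ is zero on $J_i$, so $r(x^{c'})$ does not depend on $z_i$. By the box inequality, the $2^k$-th power of the conditional expectation of the product in (2) is at most
$$N(J,u):=\mathop{\mathbb E}_{z,z'}\prod_wr(u,z^w)\in[0,1].$$
Let $p$ be the distribution of $(J,u)$. Jensen's inequality and (2) give
$$\sum_{J,u}p(J,u)N(J,u)\ge\big(\gamma2^{-M-2}\big)^{2^k}.\tag{3}$$

**Changing the measure.** Now choose $J_1,\dots,J_k$ independently as in Lemma 1, and choose $x$ uniformly. For disjoint $J$, let $q(J,u)$ be the probability that these sets are chosen and that $x$ equals $u$ outside them. By Lemma 1, overlapping sets contribute a nonnegative amount to $U_k(r)$. Hence $U_k(r)\ge\sum qN\ge\sum qN^2$.

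Both $p$ and $q$ are products over the coordinates, with the following factors.

| State of the coordinate | Factor in $p$ | Factor in $q$ |
|---|---|---|
| in $J_i$ | $2\delta$ | $2\delta(1-2\delta)^{k-1}$ |
| outside, with value 1 | $(1-2k\delta)/2+\delta\lvert c\rvert$ | $(1-2\delta)^k/2$ |
| outside, with value 0 | $(1-2k\delta)/2-\delta\lvert c\rvert$ | $(1-2\delta)^k/2$ |

Since $(1-2\delta)^k\ge1-2k\delta\ge1/2$,
$$\sum\frac{p^2}{q}\le\left(\frac{2k\delta+(1-2k\delta)^2+4\delta^2|c|^2}{1-2k\delta}\right)^n\le\big(1+16\delta^2k^2m^2\big)^n\le2.$$
By Cauchy–Schwarz, $(\sum pN)^2\le(\sum p^2/q)(\sum qN^2)\le2U_k(r)$. Together with (3), this proves the lemma. ∎

**Remark 1.** The hypothesis on $F$ was used only to place the pattern $c\mapsto F(x^c)$ in $\mathcal P$. It suffices that this happens with probability at least $1-\gamma/16$, since (1) then still gives $\mathbb E\,\Psi(Y)\ge5\gamma/8-2\gamma/16=\gamma/2$.

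## 4 Learning from Local Distinguishers

We now prove the formal version of Theorem 3. For $\delta,\eta\in(0,1/2]$, with $\delta$ a power of two, put
$$Q=n^{\,\delta n+\log(1/\eta)/\delta}.$$
Oracle values are assumed to be dyadic rationals with $O(\log Q)$ bits.

**Theorem 5 (Local regularity).** *There is a randomized algorithm $\mathsf{Reg}_k$ that, given $k\ge0$, $\delta$, $\eta$, $\zeta\in(0,1/2]$ and query access to a bounded function $r$, runs in time $(Q\log(1/\zeta))^{2^{O(k+1)}}$. With probability at least $1-\zeta$, it outputs a circuit computing a bounded function $s$ such that*

*(a) $U_k\big((r-s)/2\big)\le\eta$, and*

*(b) $\langle r,\mathrm{sgn}\,s\rangle\ge\mathbb E|s|-\eta$.*

The proof is by induction on $k$, and uses two lemmas.

### 4.1 From Regularity to Correlation

**Lemma 4 (Regular approximations correlate).** *If bounded functions $r$ and $s$ satisfy (a) and (b), then*
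$$\langle r,\mathrm{sgn}\,s\rangle\ge4^{-2^k}U_k(r)-2\eta.$$

*Proof.* Let $K=2^k$. By (a), $U_k(r-s)\le2^K\eta$. Replace the $K$ factors $r$ in the definition of $U_k(r)$ by $r-s$, one at a time. Every evaluation point is uniformly distributed and $|r-s|\le2$, so
$$U_k(r)\le U_k(r-s)+K2^{K-1}\,\mathbb E|s|\le4^K\big(\eta+\mathbb E|s|\big).$$
Now apply (b). ∎

The weak hypotheses constructed below have very small advantage. Lemma 4 shows that boosting restores a correlation comparable to $U_k(r)$, so this loss is not passed on to the next level of the induction.

### 4.2 From Derivatives to a Weak Hypothesis

**Lemma 5 (Prediction along a random path).** *Let $e$ be bounded, and let $(\sigma_h)_{h\in\{0,1\}^n}$ be bounded functions with*
$$\mathop{\mathbb E}_{h\sim\nu_\delta}\langle\Delta_he,\sigma_h\rangle\ge\lambda>0.$$
*Put $t=2\lceil(\ln n)/(4\delta)\rceil$. With one query to $e$, one can sample a Boolean function $\varphi$ such that $\mathbb E\langle e,\varphi\rangle\ge\lambda^t/3$. Evaluating $\varphi$ takes $2t$ evaluations of the map $(h,x)\mapsto\sigma_h(x)$, $\mathrm{poly}(n,t)$ arithmetic operations, and no query to $e$.*

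*Proof.* Let $a_h(x)=(\sigma_h(x)+\sigma_h(x+h))/2$, and define the operator
$$(Av)(x)=\mathop{\mathbb E}_{h\sim\nu_\delta}\big[a_h(x)\,v(x+h)\big].$$
Since $a_h(x+h)=a_h(x)$, the operator $A$ is self-adjoint. Since $\Delta_he(x+h)=\Delta_he(x)$, we have $\langle e,Ae\rangle=\mathbb E_h\langle\Delta_he,\sigma_h\rangle\ge\lambda$.

Expand $e$ in an orthonormal eigenbasis, with coefficients $c_i$ and eigenvalues $\mu_i$. As $\sum_ic_i^2\le1$ and $t$ is even, Jensen's inequality gives
$$\langle e,A^te\rangle=\sum_ic_i^2\mu_i^t\ge\Big(\sum_ic_i^2\mu_i\Big)^t\ge\lambda^t.\tag{4}$$

For $\vec h=(h_1,\dots,h_t)$, let
$$W(x,\vec h)=\prod_{l=1}^ta_{h_l}(x+h_1+\dots+h_{l-1})\in[-1,1].$$
Then $A^te(x)=\mathbb E[W(x,\vec h)\,e(x+\sum_lh_l)]$, for independent $h_l\sim\nu_\delta$. Put $\rho=(1-2\delta)^t\le1/n$. The sum $\sum_lh_l$ has density
$$D(z)=\prod_{j=1}^n\big(1+(-1)^{z_j}\rho\big)\le(1+1/n)^n<3$$
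with respect to the uniform distribution. Hence, for independent uniform $x$ and $y$,
$$\langle e,A^te\rangle=\mathop{\mathbb E}_{x,y}\Big[e(x)\,e(y)\,D(x+y)\ \mathbb E\big[W(x,\vec h)\ \big|\ \textstyle\sum_lh_l=x+y\big]\Big].\tag{5}$$

We sample $\varphi$ as follows.

1. Choose a uniform $y$ and query $e(y)$.
2. For each $j\in[n]$ and $b\in\{0,1\}$, sample $\omega_{j,b}\in\{0,1\}^t$ from independent bits of mean $\delta$, conditioned on having parity $b$.
3. Choose $\theta$ uniformly in $[-1,1]$.

On input $x$, let $\vec h(x)$ be the sequence whose $j$-th coordinates form the string $\omega_{j,x_j+y_j}$. Define
$$\psi(x)=\tfrac13\,e(y)\,D(x+y)\,W(x,\vec h(x))\in[-1,1],\qquad\varphi(x)=\mathrm{sgn}(\psi(x)-\theta).$$
For fixed $x$ and $y$, the sequence $\vec h(x)$ has exactly the conditional distribution in (5). Also $\mathbb E_\theta\varphi(x)=\psi(x)$. Therefore $\mathbb E\langle e,\varphi\rangle=\langle e,A^te\rangle/3$, and (4) completes the proof. ∎

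These random choices can be implemented with $\mathrm{poly}(n,t,\log(1/\lambda))$ fair coins so that the expectation remains at least $\lambda^t/4$. Since $\langle e,\varphi\rangle\le1$, we then have
$$\Pr\big[\langle e,\varphi\rangle\ge\lambda^t/8\big]\ge\lambda^t/8.\tag{6}$$

### 4.3 The Regularity Algorithm

*Proof of Theorem 5.* For $k=0$, let $s$ be a constant in $[-1,1]$ that estimates $\mathbb E r$ to within $\eta$. Both (a) and (b) hold.

For $k\ge1$, let $t$ be as in Lemma 5, and set
$$\kappa=4^{-2^{k-1}},\qquad\lambda=\kappa\eta/2,\qquad R=\lceil6\delta n+\log(2/\lambda)\rceil.$$
Let $\alpha$ be the largest power of two that is at most $\lambda^t/32$.

**The algorithm.** Start with $s=0$ and repeat the following round, at most $\alpha^{-2}$ times. In each round, $e$ denotes the bounded function $(r-s)/2$.

1. For every $h$ of Hamming weight at most $R$, run $\mathsf{Reg}_{k-1}$ on $\Delta_he$ with accuracy $\lambda/4$. Let $\sigma_h$ be the sign of its output. For heavier $h$, let $\sigma_h=0$.
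2. Sample $O(\alpha^{-1}\log(1/\zeta'))$ functions $\varphi$ as in Lemma 5, where $\zeta'$ is chosen below. Add $-\mathrm{sgn}\,s$ to this list.
3. Estimate $\langle e,\varphi\rangle$ to within $\alpha$ for each listed $\varphi$.
4. If some estimate is at least $2\alpha$, replace $s$ by $s+\alpha\varphi$, clipped to $[-1,1]$. Otherwise output $s$.

**Correctness.** Assume that all recursive calls and estimates succeed. An update uses a Boolean $\varphi$ with $\langle e,\varphi\rangle\ge\alpha$, so
$$\mathbb E(r-s-\alpha\varphi)^2=\mathbb E(r-s)^2-4\alpha\langle e,\varphi\rangle+\alpha^2\le\mathbb E(r-s)^2-3\alpha^2.$$
Clipping does not increase the distance to $r$. The initial value is at most 1, so the algorithm outputs $s$ within the allowed number of rounds.

Consider a round in which $U_k(e)>\eta$. For $h$ of weight at most $R$, Lemma 4 gives
$$\langle\Delta_he,\sigma_h\rangle\ge\kappa U_{k-1}(\Delta_he)-\lambda/2.$$
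For heavier $h$, the left side is $0\ge\kappa U_{k-1}(\Delta_he)-1$. By the Chernoff bound, such $h$ have total probability at most $\lambda/2$. Therefore
$$\mathbb E_h\langle\Delta_he,\sigma_h\rangle\ge\kappa U_k(e)-\lambda\ge\lambda.$$
By (6), except with probability $\zeta'$, the list contains some $\varphi$ with $\langle e,\varphi\rangle\ge4\alpha$, and the algorithm does not stop in this round. This proves (a).

When the algorithm stops, $\langle e,-\mathrm{sgn}\,s\rangle<3\alpha$. Thus $\langle r,\mathrm{sgn}\,s\rangle>\mathbb E|s|-6\alpha\ge\mathbb E|s|-\eta$, which is (b).

**Complexity.** Throughout the recursion, the accuracy stays above $\eta\,2^{-O(2^k)}$. At every level, both $1/\alpha$ and the number of shifts, which is at most $(n+1)^R$, are therefore bounded by some $B=Q^{O(2^k)}$. The entire recursion has $B^{O(k)}$ rounds and base calls. Giving each a failure probability $O(\zeta')$, with $\zeta'=\zeta/B^{O(k)}$, keeps the total below $\zeta$.

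Let $T_j$ bound the time and output size of a call at level $j$, counting an oracle query as one step. A sampled $\varphi$ stores the circuits $\sigma_h$ and the constant $e(y)$. It has size $(BT_{j-1})^{O(1)}$ and no oracle gates. Each round adds at most one such circuit to $s$, because the test $-\mathrm{sgn}\,s$ reuses the output of $s$. So $s$ also has size $(BT_{j-1})^{O(1)}$.

A query to $\Delta_he$ costs two queries to $r$ and two evaluations of $s$. The values of $s$ are multiples of $\alpha$, and taking a derivative at most doubles the bit length, so all oracle values have $2^{O(k)}\log Q$ bits. It follows that
$$T_j\le\big(B\,T_{j-1}\log(1/\zeta)\big)^{O(1)},$$
which gives the stated running time. ∎

## 5 Learning Speedups and Equivalences

### 5.1 The Speedup Theorem

**Theorem 6 (Speedup Theorem).** *There are an absolute constant $C$ and an algorithm that, given $k\ge1$ and $\varepsilon\in(0,1/2]$, agnostically learns $\mathsf{Omit}_k$ to excess error $\varepsilon$ in time*
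$$n^{\sqrt n\,(1/\varepsilon)^{C^k}}.$$

*Proof.* Put $\gamma=\varepsilon/2$, and take $m$ and $\beta$ from Lemma 3. Let $\delta$ be the largest power of two that is at most $\gamma/(8km\sqrt n)$, and let $\eta=\beta/2\le\varepsilon$. Run $\mathsf{Reg}_k$ on the target $f$ with $\zeta=2^{-n}$, and output $H=\mathrm{sgn}\,s$.

Let $F\in\mathsf{Omit}_k$. By (a), $U_k((f-s)/2)<\beta$, so Lemma 3 gives $\langle f-s,F\rangle<2\gamma=\varepsilon$. By (b),
$$\langle f,H\rangle\ge\mathbb E|s|-\varepsilon\ge\langle s,F\rangle-\varepsilon\ge\langle f,F\rangle-2\varepsilon.$$
Equivalently, $\mathrm{dist}(f,H)\le\mathrm{dist}(f,F)+\varepsilon$.

Both $m$ and $\log(1/\eta)$ are at most $(1/\varepsilon)^{2^{O(k)}}$. Hence $\delta n+\log(1/\eta)/\delta\le\sqrt n\,(1/\varepsilon)^{2^{O(k)}}$, and Theorem 5 gives the running time. ∎

Taking $f\in\mathsf{Omit}_k$ yields a structural statement: every such function is $\varepsilon$-close to a circuit whose size obeys the same bound. In particular, a function that is not $1/4$-close to any circuit of size $2^{n^{0.51}}$ has *every* function of $\Omega(\log\log n)$ variables as a monotone projection.

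### 5.2 Equivalences for Learning, Compression, and Distinguishers

**Theorem 7 (Equivalences).** *Let $\mathfrak C$ be closed under monotone projections. The following are equivalent:*

1. *Some Boolean function is not in $\mathfrak C$.*
2. *For every fixed $\varepsilon>0$, $\mathfrak C$ is agnostically learnable to excess error $\varepsilon$ in time $n^{O(\sqrt n)}$.*
3. *$\mathfrak C$ has a non-trivial learner.*
4. *$\mathfrak C$ has an average-case compression algorithm.*
5. *$\mathfrak C$ has a complexity distinguisher, of any running time.*

*Proof.* $(1)\Rightarrow(2)$: We have $\mathfr{C}\subseteq\mathsf{Omit}_k$ for some $k$, so Theorem 6 applies.

$(2)\Rightarrow(3)$: Take $\varepsilon=1/4$.

$(1)\Rightarrow(4)$: Use Theorem 6 with $\varepsilon=1/\log n$. The time and output size are $2^{\sqrt n\,\mathrm{polylog}(n)}$.

$(3)\Rightarrow(5)$ and $(4)\Rightarrow(5)$: As in [OS17], run the algorithm and accept unless its output has the promised size and agreement. There are $2^{O(S\log S)}$ circuits of size $S\ge n$. Each has advantage $a$ against a random function with probability at most $\exp(-2a^22^n)$. In both cases, a union bound shows that a random function is accepted with probability $1-o(1)$.

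$(5)\Rightarrow(1)$: Some function is accepted with probability at least $2/3$, and it cannot belong to $\mathfrak C$. ∎

### 5.3 Applications and Extensions

Each of the following classes omits a fixed function.

| Class | Omitted function |
|---|---|
| Monotone functions | $\neg w_1$ |
| Union-closed families | $[w_1\ne w_2]$ |
| Sets $\{x:v(x)\ge\theta\}$ with $v$ submodular | $[w_1=w_2]$ |
| Signs of real polynomials of degree $d$ | parity of $d+1$ variables |
| Functions of a degree-$d$ polynomial modulo $q$ | some function of $O_{d,q}(1)$ variables |

For the third row, submodularity is preserved by monotone projections and gives $v(01)+v(10)\ge v(00)+v(11)$. For the last, there are at most $2^qq^{(k+1)^d}$ such functions of $k$ variables, which is less than $2^{2^k}$ for large $k$. These examples can be combined freely.

**Proposition 1 (Boolean combinations).** *For all $k$ and $\ell$ there is $k'$ such that every Boolean combination of $\ell$ functions in $\mathsf{Omit}_k$ belongs to $\mathsf{Omit}_{k'}$.*

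*Proof.* Choose $m$ so that $2\ell\sqrt\sigma<\ln2$ in Lemma 2, and put $k'=km$. Embed $[m]^k$ in $\{0,1\}^{k'}$ by $c\mapsto([l\le c_i])_{i\in[k],\,l\in[m]}$. If $F_j$ omits $g_j$, then every monotone projection of $F_j$ to $k'$ variables restricts to a $g_j$-free pattern on this grid. So the projections of a fixed combination of $F_1,\dots,F_\ell$ produce at most $\exp(2\ell\sqrt\sigma M)<2^M$ patterns. Any function extending a missing pattern is omitted. ∎

**Corollary 1 (Product distributions).** *Under any given product distribution on $\{0,1\}^n$, the class $\mathsf{Omit}_k$ is agnostically learnable to excess error $\varepsilon\le 1/2$ in time $\exp\big(\sqrt n\log^2n\,(1/\varepsilon)^{2^{O(k)}}\big)$.*

*Proof.* Let $b=\lceil\log(n/\varepsilon)\rceil+3$. Round each marginal to a nearest multiple of $2^{-b}$ in $(0,1)$. This changes the distribution by at most $\varepsilon/8$ in total variation. The rounded distribution is the image of the uniform distribution on $bn$ bits under a map $\pi=(\pi_1,\dots,\pi_n)$, where $\pi_j$ tests whether the $j$-th group of $b$ bits, read as an integer, exceeds a threshold. Each $\pi_j$ is monotone.

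Follow the proof of Theorem 6 for the target $f\circ\pi$ and excess error $\varepsilon/4$, now taking $\delta$ to be the largest power of two at most $\gamma/(8kmb\sqrt n)$. In the random grid of Lemma 3, the probability that some group has two labels $(i,l)$ with $l\le m$ is at most $nb^2(km\delta)^2\le\gamma/16$. Outside this event, each $\pi_j(x^c)$ is constant or has the form $[l\le c_i]$. So if $F$ omits $g$, the pattern of $F\circ\pi$ is $g$-free. By Remark 1, we obtain a circuit $H'$ that competes with every $F\circ\pi$, within the stated time.

For each $j$, choose a uniformly random preimage under $\pi_j$ of each of $0$ and $1$. Substituting these into $H'$ gives an $n$-input circuit whose expected error under the rounded distribution equals the error of $H'$. By Markov's inequality, it exceeds that error by at most $\varepsilon/8$ with probability $\Omega(\varepsilon)$. Try $O(n/\varepsilon)$ choices, estimate their errors to within $\varepsilon/16$, and keep the best. The losses add up to less than $\varepsilon$. ∎

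**Corollary 2 (Polynomials with small excess error).** *For $d\ge1$ and $2^{-n/4}\le\varepsilon\le1/2$, polynomials of degree $d$ over $\mathbb F_2$ are agnostically learnable to excess error $\varepsilon$ in time $n^{2^{O(d)}\sqrt{n\log(1/\varepsilon)}}$.*

*Proof.* Let $k=d+1$ and $F=(-1)^P$ with $\deg P\le d$. All $k$-fold derivatives of $F$ equal 1. By Lemma 1, for every $\delta$,
$$U_k(r)=U_k(rF)\ge\langle r,F\rangle^{2^k}.$$
Use this in place of Lemma 3 in the proof of Theorem 6, with $\eta=\frac12(\varepsilon/2)^{2^k}$ and $\delta=\Theta(\sqrt{\log(1/\varepsilon)/n})$. ∎

## 6 Limits of the Speedup

Blum, Burch and Langford [BBL98] proved that a learner making $q$ membership queries cannot achieve accuracy better than $1/2+O(\log(qn)/\sqrt n)$ on all monotone functions. So $2^{\Omega(\sqrt n)}$ queries are necessary in Theorem 6, already for $k=1$ and $\varepsilon=1/4$. The next result completes the proof of Theorem 4. Its set of layers is the one used in [GRS99].

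**Theorem 8 (Dependence on the accuracy).** *For each fixed $k\ge2$, there are a function $g$ of $k+1$ variables and*
$$\varepsilon(n)\ge n^{-(k+1)/2^{k+1}-o(1)}$$
*such that learning the functions that omit $g$ to error $\varepsilon(n)$ requires $2^n/n^{O(1)}$ queries. Consequently, any query bound $n^{O(\sqrt n\,\varepsilon^{-c})}$ for this class has $c\ge2^k/(k+1)$.*

*Proof.* Let $L=\lfloor\sqrt n\rfloor$. By Behrend's theorem [Beh46], the $L$ integers following $\lfloor n/2\rfloor$ contain a set $A_0$ of size $L^{1-o(1)}$ with no three-term arithmetic progression.

Call $\{a+\sum_iw_id_i:w\in\{0,1\}^k\}$, with integers $d_i\ge1$, a *cube*. Every cube in $A_0$ has $2^k$ distinct elements. Otherwise two disjoint nonempty index sets would have the same sum $d$, and $A_0$ would contain $a,a+d,a+2d$.

There are at most $L^{k+1}$ cubes in $A_0$. Keep each element independently with probability $L^{-(k+1)/2^k}$, so that in expectation at most one cube survives. Deleting one element from each surviving cube, we find a cube-free set $A$ of size at least $L^{1-(k+1)/2^k-o(1)}$. Each of these layers has measure $\Omega(1/\sqrt n)$. So the set $T$ of strings with Hamming weight in $A$ has density
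$$\tau\ge n^{-(k+1)/2^{k+1}-o(1)}.$$

Let $g(w,0)=1$, and let $g(w,1)$ be the parity of $w\in\{0,1\}^k$. Suppose $g$ is a monotone projection of some $F\subseteq T$. Since $g$ depends on $w_i$, this variable is substituted for $d_i\ge1$ coordinates. The weights of the points corresponding to the inputs $(w,0)$ then form a cube in $A$, a contradiction. So every subset of $T$ omits $g$.

Against a uniformly random subset of $T$, a learner making at most $|T|/2$ queries errs on at least a quarter of the unqueried points of $T$ with probability $1-o(1)$. Its error then exceeds $\varepsilon(n)=\tau/9$. For the last assertion, we must have $\sqrt n\,\varepsilon(n)^{-c}\ge n^{1-o(1)}$, which forces $c(k+1)/2^{k+1}\ge1/2$. ∎

**Remark 2.** Both closure operations are needed in Theorem 1. The functions with $F(0^n)=1$ are closed under identifying and renaming variables. The sets whose elements all have the same parity are closed under fixing and renaming variables. Each class misses some function, yet requires $\Omega(2^n)$ queries to learn to small constant error.

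**Remark 3.** Parities belong to $\mathsf{Omit}_2$. A version of Theorem 6 using only random examples would therefore learn parities with constant noise in time $n^{O(\sqrt n)}$, far below the $2^{O(n/\log n)}$ bound of [BKW03].

## 7 Open Problems and Further Research Directions

**• A Second Gap.** At constant accuracy, classes closed under monotone projections can have query complexity $n^{O(1)}$, $2^{\widetilde\Theta(\sqrt n)}$ or $2^{\Theta(n)}$. Theorem 6 excludes everything between the last two. Does anything occur between the first two?

**• Classes with a Size Parameter.** Suppose that monotone projections do not increase the size of $\mathfrak C$-circuits, and that $\mathfrak C[\mathrm{poly}(n)]$ is learnable to small error in non-trivial time. Is it learnable in time $2^{n^{1/2+o(1)}}$? Our bounds grow too quickly with $k$ to answer this.

**• The Logarithmic Factor.** Can the running time at constant accuracy be reduced to $2^{O(\sqrt n)}$? We lose a logarithm both in enumerating the shifts and in mixing the walk.
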